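\documentclass[numbers,preprint,12pt]{elsarticle}
\journal{}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rd}{\mathrm{d}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{The scope of the mixed-sign Gaussian upper bound:\\ Loewner monotonicity and the critical degree $-3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lan, Ouimet and Sun proved that a product of negative powers of some components of a centered Gaussian vector is nonpositively correlated with every convex function of the other components. We determine how far the two factors can be changed, among functions of tempered growth. The convex function can be replaced by exactly those functions whose Gaussian mean increases with the covariance matrix. The product can be replaced by an even homogeneous weight of degree at least $-3$ exactly when the Gaussian mean of the weight decreases with the covariance matrix. Both replacements can be made at once if both functions are homogeneous of degree at least $-3$. The threshold is sharp: in every degree below $-3$, we construct a nonnegative weight for which the criterion fails. For even, continuous, homogeneous functions, we also show that convexity is necessary in degrees at least $1$, whereas in degrees slightly below $1$ the bound holds for some functions that are not mixtures of even quasiconvex functions.
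\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The Gaussian product inequality (GPI) states that $\EE[\prod_i |X_i|^{2\nu_i}]\geq \prod_i \EE[|X_i|^{2\nu_i}]$ for centered Gaussian vectors and positive exponents. It was conjectured by Frenkel \cite{Frenkel} for equal even powers and by Li and Wei \cite{LiWei} in general, and it has now been proved by Ouimet and Greaves \cite{OG}. Exponents of opposite signs reverse the inequality, as shown by Russell and Sun \cite{RS} for two variables and by Zhou et al.\ \cite{Zhou} for several negative powers against one positive power.

Lan, Ouimet and Sun \cite{LOS} gave a lower and an upper bound for general sign patterns. Their lower bound assumed the GPI and became unconditional in \cite{OG}. Their upper bound \cite[Theorem~2]{LOS} is our subject. It says that, if $(X,Y)$ is a nondegenerate centered Gaussian vector in $\R^k\times\R^n$, then
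\begin{equation}\label{eq:main}
\EE[W(X)\psi(Y)]\leq \EE[W(X)]\,\EE[\psi(Y)]
\end{equation}
for every convex $\psi$ and for the weight
\begin{equation}\label{eq:powers}
W(x)=\prod_{j=1}^k |x_j|^{-2\nu_j},\qquad \nu_1,\ldots,\nu_k\in[0,1/2).
\end{equation}
Inequality~\eqref{eq:main} is also known in the following cases, whenever the expectations are finite:
\begin{enumerate}[(a)]\setlength\itemsep{0em}
\item Hu \cite{Hu}: $W$ is even and concave, and $\psi$ is convex;
\item Harg\'e \cite{Harge}: $W$ is even and log-concave, and $\psi$ is convex;
\item Royen \cite{Royen}: $W$ is even and quasiconcave, and $\psi$ is even and quasiconvex.
\end{enumerate}
Nakamura and Tsuji \cite{NT} replaced the symmetry in (c) by a centering condition, and Courtade \cite{Courtade} strengthened their result further. Each of these theorems is a sufficient condition, and each rests on some form of convexity.

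We look for necessary and sufficient conditions. The relevant property is monotonicity of the Gaussian mean with respect to the covariance matrix. Theorem~\ref{thm:psi} shows that it characterizes the functions $\psi$ that can be paired with \eqref{eq:powers}. The main results concern the weight. Theorem~\ref{thm:weight} shows that the opposite monotonicity characterizes the even homogeneous weights of degree at least $-3$ that can be paired with all convex functions. It also gives a correlation inequality between two homogeneous functions of degree at least $-3$ with no convexity assumption on either. Theorem~\ref{thm:example} gives a counterexample in every degree below $-3$.

We then describe the monotone functions of positive degree. In \cite{LOS}, the bound for mixed-sign products requires the positive powers to have total degree at least $1$. By Theorem~\ref{thm:positive}, degree $1$ is exactly where convexity stops being necessary for \eqref{eq:main}. Corollary~\ref{cor:majorant} identifies, in every positive degree, a majorant of the product that cannot be lowered among continuous homogeneous functions. Proposition~\ref{prop:beyond} shows that the monotone class is strictly larger than the class of mixtures of even quasiconvex functions.

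The number $-3$ arises as follows. The covariance in \eqref{eq:main} can be written in terms of the Hessians of $W$ and $\psi$, averaged over random ellipsoids in subspaces of dimension five. Degenerating Gaussian measures detect such averages when the Hessians have degree at least $-5$. In the other direction, a weight of degree $-a$ can act like a derivative of order $a-1$, while convexity controls only two derivatives.

The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Three auxiliary lemmas are collected in \ref{app:lemmas}.

\section{Results}\label{sec:results}

All Gaussian vectors are centered and, unless we say otherwise, nondegenerate. We write $\gamma_\Sigma$ for the density of $\mathcal{N}(0,\Sigma)$ and $\preceq$ for the Loewner order. A function $f$ on $\R^n$ is \emph{tempered} if $\int |f(x)|(1+|x|)^{-N}\rd x<\infty$ for some $N$. For tempered $W$ and $\psi$, all expectations in \eqref{eq:main} are finite. We say that $f$ is \emph{homogeneous of degree $p$} if $f(rx)=r^pf(x)$ for $r>0$ and $x\neq0$. A tempered function $f$ is \emph{Loewner increasing} if
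\[
0\prec\Sigma\preceq\Sigma' \quad\Longrightarrow\quad \int f\gamma_\Sigma\leq\int f\gamma_{\Sigma'},
\]
and \emph{Loewner decreasing} if $-f$ is Loewner increasing. Tempered convex functions are Loewner increasing by Jensen's inequality. So are tempered even quasiconvex functions, by Anderson's theorem \cite{Anderson}.

The first theorem keeps the weight \eqref{eq:powers} and lets $\psi$ vary. Its implication (iii)$\Rightarrow$(i) is the argument of \cite{LOS}.

\begin{theorem}[Replacing the convex function]\label{thm:psi}
For a tempered function $\psi$ on $\R^n$, the following are equivalent.
\begin{enumerate}[(i)]\setlength\itemsep{0em}
\item Inequality~\eqref{eq:main} holds for all $k$, all weights \eqref{eq:powers} and all Gaussian vectors $(X,Y)$.
\item For some $\nu\in(0,1/2)$, it holds with $k=1$ and $W(x)=|x|^{-2\nu}$ for all Gaussian vectors $(X,Y)$.
\item The function $\psi$ is Loewner increasing.
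\end{enumerate}
\end{theorem}

That argument needs $W$ to be a mixture of centered Gaussian functions. The next theorem has no such hypothesis. Its weight may change sign and may have positive degree.

\begin{theorem}[Replacing the negative powers]\label{thm:weight}
Let $W$ be an even tempered function on $\R^k$ that is homogeneous of degree at least $-3$. The following are equivalent.
\begin{enumerate}[(i)]\setlength\itemsep{0em}
\item Inequality~\eqref{eq:main} holds for all $n$, all Gaussian vectors $(X,Y)$, and all tempered functions $\psi$ on $\R^n$ that are either convex, or Loewner increasing and homogeneous of degree at least $-3$.
\item It holds with $n=1$ and $\psi(y)=y^2$ for all Gaussian vectors $(X,Y)$.
\item The function $W$ is Loewner decreasing.
\end{enumerate}
\end{theorem}

In particular, two even, Loewner increasing, homogeneous functions of degrees at least $-3$ are always nonnegatively correlated.

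\begin{remark}\label{rem:combine}
Let $W\geq0$ satisfy the conditions of Theorem~\ref{thm:weight}, let $\psi$ be as in (i), and let $(X',X,Y)$ be Gaussian. Then \eqref{eq:main} also holds with the weight $W(X)\prod_j|X_j'|^{-2\nu_j}$, for any $\nu_j\in[0,1/2)$. Indeed, if $\EE_s$ denotes expectation after tilting by $\exp(-\sum_j s_jX_j'^2)$, then $\EE_s[W\psi]\leq\EE_s[W]\,\EE_s[\psi]\leq\EE_s[W]\,\EE[\psi]$, and one integrates in $s$ as in the proof of Theorem~\ref{thm:psi}. For $W=1$ and convex $\psi$, this is the bound of \cite{LOS}.
\end{remark}

Below degree $-3$, the implication (iii)$\Rightarrow$(i) of Theorem~\ref{thm:weight} fails, even when the weight is nonnegative and $\psi$ is a norm.

\begin{theorem}[Sharpness of the degree $-3$]\label{thm:example}
Let $a>3$, and let $k>a+1$ be an integer. There exist an even, nonnegative, tempered, Loewner decreasing function $W$ on $\R^k$ that is homogeneous of degree $-a$, a norm $\psi$ on $\R^k$, and a Gaussian vector $(X,Y)$ in $\R^k\times\R^k$ such that
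\[
\EE[W(X)\psi(Y)]>\EE[W(X)]\,\EE[\psi(Y)].
\]
\end{theorem}

The weights \eqref{eq:powers} satisfy \eqref{eq:main} in every degree. We do not characterize the weights of degree below $-3$ that do so.

We now describe the Loewner increasing functions of positive degree. Gaussian means depend only on the even part of a function, so it suffices to treat even functions. The \emph{projection along $v$} of a measure on $\R^n$ is its image in $\R^n/\R v$, which we identify with any hyperplane transversal to $v$.

\begin{theorem}[Positive degrees]\label{thm:positive}
Let $n\geq2$, and let $\psi$ be an even continuous function on $\R^n$ that is homogeneous of degree $p>0$.
\begin{enumerate}[(a)]\setlength\itemsep{0em}
\item If $p\geq1$, then $\psi$ is Loewner increasing if and only if it is convex.
\item Suppose that $p<1$ and that the distributional Hessian $\nabla^2\psi$ is a matrix-valued measure. Then $\psi$ is Loewner increasing if and only if, for almost every direction $v$, the projection of $\nabla^2\psi$ along $v$ is nonnegative definite.
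\end{enumerate}
\end{theorem}

If $\psi$ is $C^2$ away from the origin, the condition in (b) says that $\int_\R\nabla^2\psi(w+tv)\,\rd t\succeq0$ on every line that misses the origin. Below degree $1$, the Hessian therefore needs to be nonnegative only after integration along lines.

The bound for products in \cite[Corollary~2]{LOS} comes from applying \eqref{eq:main} to a majorant of the positive powers. The next result gives the limit of this method.

\begin{corollary}\label{cor:majorant}
Let $n\geq2$ and $p>0$, and let $\alpha_1,\ldots,\alpha_n>0$ sum to $1$. Put
\[
\Pi(y)=\prod_{i=1}^n|y_i|^{p\alpha_i},\qquad
\psi_*(y)=
\begin{cases}
\big(\sum_{i}\alpha_i|y_i|\big)^p, & p\geq1,\\[1mm]
\sum_{i}\alpha_i|y_i|^p, & p<1.
\end{cases}
\]
Then $\EE[W(X)\Pi(Y)]\leq\EE[W(X)]\,\EE[\psi_*(Y)]$ for all weights \eqref{eq:powers}. If $\psi$ is continuous, homogeneous of degree $p$, satisfies the conditions of Theorem~\ref{thm:psi}, and $\Pi\leq\psi\leq\psi_*$, then $\psi=\psi_*$. In particular, $\Pi$ itself never satisfies these conditions.
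\end{corollary}

\begin{remark}\label{rem:gap}
For $p<1$ we have $\psi_*(y)\leq(\sum_i\alpha_i|y_i|)^p$, so the inequality in Corollary~\ref{cor:majorant} covers the case left open in \cite[Remark~2]{LOS}. That inequality is elementary, as it also follows from \cite{Zhou} and the inequality of arithmetic and geometric means. The substance of the corollary is the minimality of $\psi_*$.
\end{remark}

One might suspect that every Loewner increasing function of degree $p\in(0,1)$ is a mixture of even quasiconvex functions, in which case Royen's theorem would apply to it. This is not so. By a \emph{mixture} we mean a pointwise representation $\psi=\int f_\omega\,\mu(\rd\omega)$, with a jointly measurable family $(f_\omega)$ and a $\sigma$-finite positive measure $\mu$.

\begin{proposition}\label{prop:beyond}
For every $p<1$ sufficiently close to $1$, there is an even, continuous, nonnegative, Loewner increasing function on $\R^3$, homogeneous of degree $p$, that is not a mixture of even quasiconvex functions.
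\end{proposition}

\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{thm:weight} scales the cross-covariance and differentiates twice using Plackett's identity \cite{Plackett}. This produces the trace of a product of two Hessians. The same expression underlies Hu's inequality \cite{Hu} and the local minimum theorem of Koldobsky and Montgomery-Smith \cite{KMS}. We give it a sign by averaging each Hessian separately over an ellipsoid spanned by five independent copies of the vector. This step was suggested by the appearance of three independent copies in Royen's proof \cite{Royen}. The counterexample tests a derivative of order greater than two against a perturbation of a convex function, an idea borrowed from the analytic solution of the Busemann--Petty problem \cite{GKS}.

Throughout, $Z$ is a standard normal variable with density $\varphi$, and $c,C$ are positive constants whose values may change.

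\begin{proof}[\bf Proof of Theorem~\ref{thm:psi}]
Clearly (i) implies (ii). Assume (ii), and fix $\Sigma\succ0$ and $e\in\R^n$. Let $Y_0\sim\mathcal{N}(0,\Sigma)$ be independent of $Z$, and take $(X,Y)=(Z,Y_0+\varepsilon Ze)$. The function $u(b)=\EE[\psi(Y_0+be)]$ is smooth, and its derivatives grow at most polynomially. Since $\EE[|Z|^{2-2\nu}]=(1-2\nu)\EE[|Z|^{-2\nu}]$, Taylor's formula gives
\[
0\geq\Cov\big(|Z|^{-2\nu},u(\varepsilon Z)\big)=-\nu\varepsilon^2\,\EE[|Z|^{-2\nu}]\,u''(0)+O(\varepsilon^3).
\]
Hence $\int\psi\,\partial_e^2\gamma_\Sigma=u''(0)\geq0$, and (iii) follows from Lemma~\ref{lem:heat}.

Assume (iii), and discard the indices with $\nu_j=0$. Let $\Sigma$ be the covariance matrix of $(X,Y)$. For $s_1,\ldots,s_k>0$, tilting by $\exp(-\sum_js_jX_j^2)$ yields a centered Gaussian law with covariance matrix $\{\Sigma^{-1}+2\,\mathrm{diag}(s,0)\}^{-1}\preceq\Sigma$. Therefore
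\[
\EE\big[e^{-\sum_js_jX_j^2}\psi(Y)\big]\leq\EE\big[e^{-\sum_js_jX_j^2}\big]\,\EE[\psi(Y)].
\]
Integration against $\prod_j s_j^{\nu_j-1}\rd s_j/\Gamma(\nu_j)$ gives \eqref{eq:main}. Fubini's theorem applies because $\EE[W(X)|\psi(Y)|]<\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:weight}]
Clearly (i) implies (ii). Assume (ii). Let $X\sim\mathcal{N}(0,\Sigma)$ be independent of $Z$, and take $Y=e^\top\Sigma^{-1}X+Z$ with $e\in\R^k$. Then
\[
0\geq\Cov(W(X),Y^2)=\EE\big[W(X)\{(e^\top\Sigma^{-1}X)^2-e^\top\Sigma^{-1}e\}\big]=\int W\,\partial_e^2\gamma_\Sigma,
\]
so (iii) follows from Lemma~\ref{lem:heat}. It remains to show that (iii) implies (i).

\medskip\noindent\emph{Step 1: regularization.}
We may append independent standard normal components to $X$ and $Y$ and let $W$ and $\psi$ ignore them. This preserves all hypotheses, so we assume that $k,n\geq6$.

Next, average $W$ over small rotations as in Lemma~\ref{lem:smooth}. Treat $\psi$ in the same way in the homogeneous case, and convolve it with $\gamma_{\varepsilon I}$ in the convex case. The three expectations in \eqref{eq:main} are continuous in the covariance matrix of $(X,Y)$, so they converge to their original values when the smoothing is removed.

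We may thus assume that $W$ and $\psi$ are smooth away from the origin. Since $-3>2-6$, Lemma~\ref{lem:smooth} shows that their distributional Hessians are the classical ones, and these are tempered functions.

Let $\theta$ be uniform on $\Sph^4$. For injective linear maps $A:\R^5\to\R^k$ and $B:\R^5\to\R^n$, we claim that
\begin{equation}\label{eq:signs}
H_W(A):=\EE[\nabla^2W(A\theta)]\preceq0,\qquad H_\psi(B):=\EE[\nabla^2\psi(B\theta)]\succeq0.
\end{equation}
For every $e$, the function $-\partial_e^2W$ is homogeneous of degree at least $-5$, and its Gaussian means are nonnegative by Lemma~\ref{lem:heat}. Lemma~\ref{lem:collapse} with $m=5$ gives the first inequality. The second follows in the same way in the homogeneous case, and it is obvious in the convex case.

\medskip\noindent\emph{Step 2: interpolation.}
Let $K=\EE[XY^\top]$. For $t\in[-1,1]$, let $\Sigma_t$ be the covariance matrix of $(X,Y)$ with its off-diagonal blocks multiplied by $t$. It is positive definite, being a convex combination of the positive definite matrices $\Sigma_1$ and $\Sigma_{-1}$. Write $\EE_t$ for expectation under $\mathcal{N}(0,\Sigma_t)$, and set $P(t)=\EE_t[W(X)\psi(Y)]$. We must prove that $P(1)\leq P(0)$.

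The function $P$ is smooth, and it is even because $W$ is even. Applying the identity $\partial_t\gamma_{\Sigma_t}=\sum_{i,j}K_{ij}\partial_{x_i}\partial_{y_j}\gamma_{\Sigma_t}$ twice and integrating by parts, we get
\begin{equation}\label{eq:second}
P''(t)=\EE_t\big[\tr\{\nabla^2W(X)\,K\,\nabla^2\psi(Y)\,K^\top\}\big].
\end{equation}
Moreover, $\EE_t[\|\nabla^2W(X)\|\,\|\nabla^2\psi(Y)\|]$ is bounded for $t\in[-1,1]$.

\medskip\noindent\emph{Step 3: five copies.}
Fix $t\in(0,1]$. Let $A$ and $B$ be random matrices of sizes $k\times5$ and $n\times5$, whose five pairs of corresponding columns are independent with law $\mathcal{N}(0,\Sigma_t)$. Both are almost surely injective. Let $\theta,\theta'$ be uniform on $\Sph^4$, independent of each other and of $(A,B)$, and define
\[
I(t)=\EE\big[\tr\{\nabla^2W(A\theta)\,K\,\nabla^2\psi(B\theta')\,K^\top\}\big].
\]
Given $(\theta,\theta')$, the vector $(A\theta,B\theta')$ has law $\mathcal{N}(0,\Sigma_{t\langle\theta,\theta'\rangle})$. In particular, the expectation converges absolutely. The inner product $\langle\theta,\theta'\rangle$ has density $\frac34(1-u^2)$ on $[-1,1]$, so \eqref{eq:second} gives
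\begin{equation}\label{eq:I}
I(t)=\EE\big[P''(t\langle\theta,\theta'\rangle)\big]=\frac{3}{2t^3}\int_0^t(t^2-u^2)P''(u)\,\rd u.
\end{equation}
Conditioning on $(A,B)$ instead and using \eqref{eq:signs}, we obtain
\[
I(t)=\EE\big[\tr\{H_W(A)\,K H_\psi(B)K^\top\}\big]\leq0.
\]
Finally, for $u\in[0,1]$,
\[
1-u=\frac{1-u^2}{2}+\int_u^1\frac{t^2-u^2}{2t^2}\,\rd t.
\]
Since $P'(0)=0$, this identity and \eqref{eq:I} yield
\[
P(1)-P(0)=\int_0^1(1-u)P''(u)\,\rd u=\frac13I(1)+\frac13\int_0^1tI(t)\,\rd t\leq0.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:example}]
Put $m=k-1>a$. For $\eta>0$, $z\in\R$ and $v\in\R^m\setminus\{0\}$, define
\[
W_\eta(z,v)=\int_0^\infty\{1+\cos(sz)\}\,e^{-\eta s^2|v|^2/2}\,s^{a-1}\,\rd s,
\]
and set $W_\eta(z,0)=0$. This function is even and homogeneous of degree $-a$. It satisfies $0\leq W_\eta\leq C_\eta|v|^{-a}$, so it is tempered. For each $s$, the integrand is the Fourier transform of a finite positive measure $\mu_s$ on $\R^k$. Its integral against $\gamma_\Sigma$ is thus $\int e^{-\zeta^\top\Sigma\zeta/2}\mu_s(\rd\zeta)$, which decreases with $\Sigma$. Hence $W_\eta$ is Loewner decreasing.

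Let $U,V$ be standard Gaussian vectors in $\R^m$, with $Z,U,V$ independent. We first use the degenerate pair $X=(Z,V)$, $Y=(Z,U)$. Let $f$ be homogeneous of degree $1$ on $\R^k$ and smooth away from the origin. Since $|\partial_z^jf(y)|\leq C|y|^{1-j}$, integrating by parts $m$ times in $z$ shows that $\Cov(\cos(sZ),f(Y))=O(s^{-m})$ as $s\to\infty$. Therefore
\[
\Lambda(f)=\int_0^\infty s^{a-1}\,\Cov(\cos(sZ),f(Y))\,\rd s
\]
converges absolutely. By dominated convergence, as $\eta\to0$,
\begin{equation}\label{eq:limit}
\Cov(W_\eta(X),f(Y))=\int_0^\infty\frac{s^{a-1}}{(1+\eta s^2)^{m/2}}\,\Cov(\cos(sZ),f(Y))\,\rd s\longrightarrow\Lambda(f).
\end{equation}
We now construct a norm $\psi$ with $\Lambda(\psi)>0$.

Put $b=(m+2-a)/2$. For $\xi\geq1$, let
\[
g_\xi(\tau)=\xi^{-2}\cos(\xi\tau)\,(1+\tau^2)^b\varphi(\tau),\qquad f_\xi(z,u)=|u|\,g_\xi(z/|u|),
\]
with $f_\xi(z,0)=0$. The function $f_\xi$ is even and homogeneous of degree $1$. It is smooth away from the origin because $g_\xi$ is a Schwartz function.

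The functions $g_\xi,g_\xi',g_\xi''$ are bounded by $Ce^{-\tau^2/4}$ uniformly in $\xi$. Hence $f_\xi$ and $\nabla^2f_\xi$ are bounded on the unit sphere uniformly in $\xi$. At a unit vector $y$, the matrix $\nabla^2f_\xi(y)$ annihilates $y$, and the Hessian of the Euclidean norm is the orthogonal projection onto $y^\perp$. Consequently, there is a constant $M$, independent of $\xi$, such that
\[
\psi_\xi(y)=M|y|+f_\xi(y)
\]
is a norm.

The substitution $z=|U|\tau$ gives
\[
\EE[\cos(sZ)f_\xi(Y)]=\EE\big[|U|^2F_{|U|}(s|U|)\big],\qquad F_r(\sigma)=\int_\R g_\xi(\tau)\varphi(r\tau)\cos(\sigma\tau)\,\rd\tau.
\]
For fixed $\xi$, integration by parts gives $|F_r(\sigma)|\leq C(1+r)^m(1+\sigma)^{-m}$, which justifies the changes in the order of integration below. In polar coordinates, one finds $\EE[|U|^{2-a}\varphi(|U|\tau)]=c_0(1+\tau^2)^{-b}$, where $c_0>0$ depends only on $m$ and $a$. Substituting $\sigma=s|U|$, we obtain
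\begin{align*}
\int_0^\infty s^{a-1}\EE[\cos(sZ)f_\xi(Y)]\,\rd s
&=\int_0^\infty\sigma^{a-1}\,\EE\big[|U|^{2-a}F_{|U|}(\sigma)\big]\,\rd\sigma\\
&=\frac{c_0}{\xi^2}\int_0^\infty\sigma^{a-1}\int_\R\cos(\xi\tau)\cos(\sigma\tau)\varphi(\tau)\,\rd\tau\,\rd\sigma\\
&=\frac{c_0}{2\xi^2}\int_0^\infty\sigma^{a-1}\big\{e^{-(\sigma-\xi)^2/2}+e^{-(\sigma+\xi)^2/2}\big\}\,\rd\sigma
\;\geq\;c\,\xi^{a-3}.
\end{align*}
The numbers $\EE[f_\xi(Y)]$ are bounded, and $\Lambda(M|\cdot|)$ does not depend on $\xi$. Thus $\Lambda(\psi_\xi)\geq c\,\xi^{a-3}-C$, which is positive for large $\xi$ because $a>3$.

Fix such a $\xi$. By \eqref{eq:limit}, $\Cov(W_\eta(X),\psi_\xi(Y))>0$ for some $\eta>0$. To make $(X,Y)$ nondegenerate, add $\varepsilon Z'$ to the first component of $Y$, where $Z'$ is a further independent standard normal variable. Since $\psi_\xi$ is Lipschitz, the covariance changes by $O(\varepsilon)$ and remains positive for small $\varepsilon$.
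\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:positive}]
(a) Only necessity needs proof. Let $\psi$ be Loewner increasing. By Lemma~\ref{lem:smooth}, we may assume that it is smooth away from the origin. For every $e$, the function $\partial_e^2\psi$ is even and homogeneous of degree $p-2\geq-1$, and its Gaussian means are nonnegative by Lemma~\ref{lem:heat}. Lemma~\ref{lem:collapse} with $m=1$ gives $\partial_e^2\psi\geq0$. Hence $\psi$ is convex.

(b) Let $\tau$ be a locally finite signed measure with $\tau(rE)=r^{n+p-2}\tau(E)$ for $r>0$. Both $\partial_e^2\psi$ and the total variation of $\nabla^2\psi$ are of this kind. Let $v$ be uniform on $\Sph^{n-1}$, and let $\pi_v$ be the orthogonal projection onto $v^\perp$. For fixed $x$, the variable $|\pi_vx|^2$ has the law of $\beta|x|^2$, where $\beta\sim\mathrm{Beta}((n-1)/2,1/2)$. By scaling,
\begin{equation}\label{eq:cylinder}
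\EE\left[\int e^{-|\pi_vx|^2/2}\,\tau(\rd x)\right]=\EE\big[\beta^{-(n+p-2)/2}\big]\int e^{-|x|^2/2}\,\tau(\rd x).
\end{equation}
The moment of $\beta$ is finite because $p<1$. Applied first to the total variation, \eqref{eq:cylinder} shows that the projection of $\nabla^2\psi$ is well defined for almost every $v$. It also justifies \eqref{eq:cylinder} for $\tau=\partial_e^2\psi$.

If almost all projections are nonnegative definite, then \eqref{eq:cylinder} gives $\int\psi\,\partial_e^2\gamma_I\geq0$ for every $e$. The hypothesis is invariant under invertible linear changes of variables, so the same holds for every $\gamma_\Sigma$. By Lemma~\ref{lem:heat}, $\psi$ is Loewner increasing.

Conversely, let $\psi$ be Loewner increasing, and let $\tau=\partial_e^2\psi$. Fix $v$ such that $e^{-|\pi_vx|^2/2}$ is integrable for the total variation of $\nabla^2\psi$, and let $\tau_v$ be the projection of $\tau$ along $v$. For each positive definite quadratic form $Q$ on $v^\perp$, Lemma~\ref{lem:heat} gives
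\[
\int e^{-Q(\pi_vx)-\varepsilon\langle x,v\rangle^2}\tau(\rd x)\geq0,\qquad\varepsilon>0.
\]
By scaling, $e^{-Q(\pi_vx)}$ is $|\tau|$-integrable, so letting $\varepsilon\to0$ gives $\int e^{-Q}\rd\tau_v\geq0$.

The measure $\tau_v$ is even and scales like a density of degree $p-1$ on $v^\perp$. If $n=2$, it is a multiple of $|w|^{p-1}\rd w$, and the multiple must be nonnegative. If $n\geq3$, its averages against smooth probability densities on $\mathrm{SO}(n-1)$ have even densities of degree $p-1>-1$, continuous away from the origin, with nonnegative Gaussian means. These densities are nonnegative by Lemma~\ref{lem:collapse} with $m=1$. In the limit, $\tau_v\geq0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:majorant}]
The function $\psi_*$ is convex if $p\geq1$, and it is a sum of even quasiconvex functions if $p<1$. It is therefore Loewner increasing. As $\Pi\leq\psi_*$, the inequality follows from Theorem~\ref{thm:psi}.

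For minimality, it suffices to show that the even part of $\psi$ equals $\psi_*$, because $\psi\leq\psi_*$. So we assume that $\psi$ is even.

Suppose that $p\geq1$. Then $\psi$ is convex by Theorem~\ref{thm:positive}(a). Given $y\neq0$, put $\lambda=\sum_i\alpha_i|y_i|$, and choose $s\in\{-1,1\}^n$ with $s_iy_i=|y_i|$. At the point $\lambda s$, the functions $\Pi$ and $\psi_*$ have the same value and the same gradient, and so does $\psi$. By convexity,
\[
\psi(y)\geq\lambda^p+p\lambda^{p-1}\sum_i\alpha_is_i(y_i-\lambda s_i)=\lambda^p=\psi_*(y).
\]

Suppose that $p<1$. Let $\mathbf{1}=(1,\ldots,1)$ and $Y_L=LZ\mathbf{1}+G$, where $G\sim\mathcal{N}(0,I_n)$ is independent of $Z$. Comparing $Y_L$ with $LZ\mathbf{1}+\varepsilon G$ and letting $\varepsilon\to0$, we get $\EE[\psi(Y_L)]\geq\EE[\psi(LZ\mathbf{1})]=L^p\,\EE[|Z|^p]$. The density of $Y_L$ is at least $(1+nL^2)^{-1/2}\gamma_I$. Hence
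\[
0\leq\int(\psi_*-\psi)\gamma_I\leq(1+nL^2)^{1/2}\big\{(L^2+1)^{p/2}-L^p\big\}\,\EE[|Z|^p]=O(L^{p-1}).
\]
Letting $L\to\infty$ gives $\psi=\psi_*$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:beyond}]
Let $\phi(x)=\|x\|_\infty$ on $\R^3$, and let $\mathcal{C}=\{x:\max(|x_1|,|x_2|)\leq|x_3|/2\}$. We perturb $\phi^p$ by a function that is not convex on one face of the cube.

\medskip\noindent\emph{Step 1: construction.}
Let $\rho(x)=\{(x_1+x_2)^2+x_3^2\}^{1/2}$, and consider the norm $\chi_0(x)=\{(x_1-x_2)^4+\rho(x)^4\}^{1/4}$, which is smooth away from the origin. On $\mathcal{C}\setminus\{0\}$, convexity of the $\ell_4$ norm gives $\partial_i^2\chi_0\geq(\rho/\chi_0)^3\,\partial_i^2\rho>0$ for $i=1,2$. Also, $(\partial_1-\partial_2)^2\chi_0(e_3)=0$.

Let $\omega$ be a smooth even function of degree $0$ that equals $1$ near $e_3$ and is supported in the interior of $\mathcal{C}$. Put
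\[
\chi(x)=\delta\,\big[\chi_0(x)+\varepsilon\{1-2\omega(x)\}|x|\big].
\]
For $y\in\R^2$, let $H(y)$ be the upper left $2\times2$ block of $\nabla^2\chi(y,1)$. For small $\varepsilon>0$, the function $\chi$ is positive away from the origin, and the diagonal entries of $H(y)$ are positive when $\|y\|_\infty\leq1/2$. Fix such an $\varepsilon$. For small $\delta>0$, compactness gives
\begin{equation}\label{eq:H}
2H(y)+\tfrac12e_ie_i^\top\succ0,\qquad i=1,2,\quad\|y\|_\infty\leq1/2.
\end{equation}
Furthermore, $\nabla^2\chi(v)$ is uniformly positive definite on $v^\perp$ for unit vectors $v\notin\mathcal{C}$, and $(\partial_1-\partial_2)^2\chi(e_3)<0$. We show that
\[
\psi_p=\phi^p+(1-p)\chi^p
\]
has the required properties when $p<1$ is close to $1$.

\medskip\noindent\emph{Step 2: $\psi_p$ is Loewner increasing.}
The Hessian of $\psi_p$ is a measure, since $\nabla^2\phi$ is a nonnegative definite measure and
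\begin{equation}\label{eq:phi}
\nabla^2\phi^p=p\,\phi^{p-1}\nabla^2\phi-p(1-p)\phi^{p-2}\,\nabla\phi\,\nabla\phi^\top.
\end{equation}
We verify the condition in Theorem~\ref{thm:positive}(b). Because $\nabla\psi_p$ tends to $0$ at infinity, the projection of $\nabla^2\psi_p$ along $v$ annihilates $v$. It therefore suffices to test it on a plane transversal to $v$.

We have $\nabla^2\chi^p(w+tv)=|t|^{p-2}\nabla^2\chi^p(v+w/t)$, and $(1-p)\int_T^\infty t^{p-2}\rd t\to1$ as $p\uparrow1$ for every $T>0$. It follows that
\begin{equation}\label{eq:chi}
(1-p)\int_\R\nabla^2\chi^p(w+tv)\,\rd t\longrightarrow2\nabla^2\chi(v)\qquad\text{as }p\uparrow1,
\end{equation}
uniformly on compact sets of linearly independent pairs $(v,w)$.

For almost every unit vector $v\notin\mathcal{C}$, the projection of $\nabla^2\phi^p$ is nonnegative definite by Anderson's theorem and Theorem~\ref{thm:positive}(b). By \eqref{eq:chi} and homogeneity, so is the projection of $\nabla^2\chi^p$ once $p$ is close to $1$, uniformly in $v$.

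Now let $v=(y,1)$ with $\|y\|_\infty\leq1/2$, and consider the lines $t\mapsto(w+ty,t)$ with $w\in\R^2$. By homogeneity, we may take $\|w\|_\infty=1$. We estimate the upper left $2\times2$ blocks of the two terms in \eqref{eq:phi}.

On such a line, $\phi\geq2/3$, and $(\partial_1\phi,\partial_2\phi)$ has length at most $1$ and vanishes for $|t|>2$. The second term thus contributes at least $-9(1-p)I_2$.

For almost every $w$, the line enters the cone $\{x_3>\max(|x_1|,|x_2|)\}$ at a time $t_0\in(0,2]$ through the relative interior of a wall $x_3=\pm x_i$, where $i\in\{1,2\}$. On this wall, the block of $\nabla^2\phi$ is $e_ie_i^\top\delta_0(x_3\mp x_i)$. Along the line, $x_3\mp x_i$ has slope $1\mp y_i\in[1/2,3/2]$, and $\phi=t_0$ at the crossing. The first term therefore contributes at least $\frac23\,p\,2^{p-1}e_ie_i^\top$, which dominates $\frac12e_ie_i^\top$ for $p$ close to $1$.

These two estimates, together with \eqref{eq:H} and \eqref{eq:chi}, show that the projection of $\nabla^2\psi_p$ is nonnegative definite for $p$ close to $1$, uniformly in $y$.

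\medskip\noindent\emph{Step 3: mixtures reduce to powers of seminorms.}
Let $\mathcal{S}$ be the compact set of seminorms on $\R^3$ whose maximum on $[-1,1]^3$ is $1$. Let $\mathcal{M}_p$ be the convex cone of functions $\int_{\mathcal{S}}N^p\,\mu(\rd N)$ with $\mu$ a finite positive measure. The mass of $\mu$ is at most the sum of the values of this function at the vertices of the cube. By weak compactness, $\mathcal{M}_p$ is closed in the topology of pointwise convergence.

Suppose that $\psi_p$ is a mixture of even quasiconvex functions. We claim that $\psi_p\in\mathcal{M}_p$. Subtracting the values at $0$ and passing to level sets, we can write $\psi_p(x)=\int\mathbf{1}_{\{x\notin D\}}\,\mu(\rd D)$, where the sets $D$ are symmetric and convex. Their gauges $N_D$ satisfy
\begin{equation}\label{eq:tail}
\mu\{N_D(x)>u\}\leq\psi_p(x/u)=u^{-p}\psi_p(x),\qquad u>0.
\end{equation}
In particular, almost every $N_D$ is a finite seminorm. Integrating $r^{-1-p}\psi_p(rx)$ over $r\in[1,R]$ gives
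\[
p\,\psi_p(x)\log R=\int\big(\min\{N_D(x)^p,1\}-R^{-p}\big)_+\,\mu(\rd D).
\]
Let $Lf=\sum_ic_if(x^{(i)})$ be a finite linear combination of evaluations that is nonnegative on $\mathcal{M}_p$. Apply $L$ to the last identity, and put $M_D=\max_iN_D(x^{(i)})$. The resulting integrand vanishes if $M_D\leq1/R$. It is at least $L(N_D^p)-CR^{-p}\geq-CR^{-p}$ if $1/R<M_D\leq1$, and at least $-C$ if $M_D>1$. By \eqref{eq:tail}, $(L\psi_p)\log R$ is bounded below as $R\to\infty$. Hence $L\psi_p\geq0$, and the Hahn--Banach theorem proves the claim.

\medskip\noindent\emph{Step 4: $\psi_p\notin\mathcal{M}_p$.}
Suppose that $\psi_p=\int_{\mathcal{S}}N^p\,\mu_p(\rd N)$ along a sequence $p\uparrow1$. The masses of the $\mu_p$ are bounded, so we may assume that $\mu_p\to\mu$ weakly. Then $\phi=\int N\,\mu(\rd N)$.

Since $\phi$ is affine on each face of the cube, so is $\mu$-almost every $N$. Let $n_0,\ldots,n_3$ be the values of such an $N$ on the four antipodal pairs of vertices. The three pairs of faces give
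\[
n_0+n_1=n_2+n_3,\qquad n_0+n_2=n_1+n_3,\qquad n_0+n_3=n_1+n_2.
\]
The four values are therefore equal, so $N=\phi$. Thus $\mu$ is the unit mass at $\phi$.

Let $\Delta f=f(h,-h,1)+f(-h,h,1)-2f(0,0,1)$, where $h\in(0,1)$ is so small that $\Delta\chi<0$. The function $\phi$ equals $1$ at these three points, and $\Delta N\geq0$ for every seminorm $N$. Uniformly in $u\in[0,1]$, we have $u^p=u-(1-p)u\log u+O((1-p)^2)$. Consequently,
\[
\Delta\chi^p=\frac{\Delta\psi_p}{1-p}\geq-\int_{\mathcal{S}}\Delta(N\log N)\,\mu_p(\rd N)-C(1-p).
\]
The right-hand side tends to $-\Delta(\phi\log\phi)=0$, whereas the left-hand side tends to $\Delta\chi<0$. This contradiction completes the proof.
\end{proof}

\appendix

\section{Technical lemmas}\label{app:lemmas}

The first two lemmas are standard.

\begin{lemma}\label{lem:heat}
A tempered function $f$ on $\R^n$ is Loewner increasing if and only if $\int f\,\partial_e^2\gamma_\Sigma\geq0$ for all $e\in\R^n$ and $\Sigma\succ0$.
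\end{lemma}

\begin{proof}
We have $\partial_t\gamma_{\Sigma+tee^\top}=\frac12\partial_e^2\gamma_{\Sigma+tee^\top}$, and every nonnegative definite matrix is a sum of matrices $ee^\top$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $n\geq2$, and let $f$ be tempered and homogeneous of degree $p$ on $\R^n$. For a smooth probability density $\kappa$ on $\mathrm{SO}(n)$, put $f_\kappa(x)=\int f(Ox)\kappa(O)\,\rd O$. Then $f_\kappa$ is homogeneous of degree $p$ and smooth away from the origin, and it inherits evenness and Loewner monotonicity from $f$. If $p>2-n$, its classical second derivatives are tempered and equal its distributional second derivatives. If $f$ is continuous, then $f_\kappa\to f$ locally uniformly as $\kappa$ concentrates at the identity.
\end{lemma}

\begin{proof}
The function $f$ is integrable on the sphere, on which $\mathrm{SO}(n)$ acts transitively. Derivatives along rotations can be moved onto $\kappa$, which gives smoothness. Each function $f(O\,\cdot)$ has the same evenness and monotonicity as $f$, hence so does their average. For $p>2-n$, the second derivatives are locally integrable, and integration by parts outside a ball of radius $r$ creates boundary terms of order $r^{n+p-2}\to0$. The last assertion follows from local uniform continuity.
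\end{proof}

The third lemma is the source of the restrictions on degrees in Theorems~\ref{thm:weight} and~\ref{thm:positive}.

\begin{lemma}\label{lem:collapse}
Let $1\leq m<n$, and let $h$ be continuous on $\R^n\setminus\{0\}$ and homogeneous of degree $s\geq-m$. Suppose that $\int h\gamma_\Sigma\geq0$ for every $\Sigma\succ0$. If $\theta$ is uniform on $\Sph^{m-1}$, then $\EE[h(A\theta)]\geq0$ for every injective linear map $A:\R^m\to\R^n$.
\end{lemma}

\begin{proof}
The hypotheses are invariant under invertible linear maps, so we may assume that $A\theta=(\theta,0)$. Write $u=(u',u'')\in\R^m\times\R^{n-m}$, and take $\Sigma^{-1}=\mathrm{diag}(\varepsilon I_m,I_{n-m})$. Since $n+s>0$, we can integrate out the radius to get
\[
\int_{\Sph^{n-1}}h(u)\,\big(\varepsilon|u'|^2+|u''|^2\big)^{-(n+s)/2}\,\rd u\geq0.
\]
As $\varepsilon\downarrow0$, the kernel increases to $|u''|^{-(n+s)}$. This function is bounded outside every neighborhood of the subsphere $\{u''=0\}$. It is not integrable, because the subsphere has codimension $n-m\leq n+s$.

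Normalize the kernels to be probability densities. Every weak limit point is then supported on the subsphere and is invariant under $\mathrm{O}(m)$. It is therefore the uniform distribution on the subsphere, and the claim follows from the continuity of $h$.
\end{proof}

\end{document}
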